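# A higher-order degree for the linear complementarity problem with a subgradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parida, Sen and Kumar showed that the linear complementarity problem with an added subgradient of a finite sublinear function is solvable whenever its matrix is regular. Degree theory extends this to $R_0$-matrices of nonzero degree. We attach to a matrix a family of integers which includes the usual degree, and prove that the problem is solvable for every such function and every constant vector if one of these integers is defined and nonzero. This sufficient condition is open. It is met by some matrices outside $R_0$ in every order $n\ge 8$, and by a nonempty open set of matrices of degree zero in every order $n\ge 13$.

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $r\in\mathbb R^n$, and let $h:\mathbb R^n\to\mathbb R$ be convex and positively homogeneous. Parida, Sen and Kumar [11] studied the problem of finding $x$ and $y\in\partial h(x)$ with

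$$x\ge0,\qquad Mx+y+r\ge0,\qquad \langle x,Mx+y+r\rangle=0. \tag{1.1}$$

The case $h=0$ is the linear complementarity problem. In general $h$ is the support function of a compact convex set $C$, and by [12, Corollary 23.5.3],

$$\partial h(x)=\{y\in C:\langle x,y\rangle=h(x)\}. \tag{1.2}$$

Write $\mathcal U_n$ for the set of matrices $M$ such that (1.1) is solvable for all $h$ and $r$. The main theorem of [11] states that $M\in\mathcal U_n$ if $M$ is regular, meaning that for some vector $d>0$ the following system has no solution:

$$0\ne u\ge0,\qquad t=-\langle u,Mu\rangle\ge0,\qquad Mu+td\ge0,\qquad \langle u,Mu+td\rangle=0. \tag{1.3}$$

Gowda and Pang [8] and Flores-Bazán and López [3] later treated wider classes of multifunctions, under conditions of regular, copositive or García type. The last two come with restrictions on $r$. For symmetric $M$, variational methods are also available; see, for example, [4].

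The best general criterion known to us for membership of $\mathcal U_n$ comes from degree theory. One calls $M$ an $R_0$-matrix if $\min\{x,Mx\}$ vanishes only at $x=0$, and the local degree of this map at the origin is then denoted by $\deg M$. Regular matrices have degree one. The homotopy argument of [1, Chapter 6], [6] and [7, Theorem 3.1] applies to bounded perturbations such as $\partial h$, and gives $M\in\mathcal U_n$ for every $R_0$-matrix with $\deg M\neq0$. For $h=0$, neither requirement is necessary for solvability for all $r$; see [1, Chapter 6] and [10]. Those examples, however, concern only constant perturbations.

We go beyond the degree criterion by using the cyclic monotonicity of $\partial h$ [12, Section 24]. The proof in [11] follows one family of variational inequalities on expanding simplices. We follow $m$ copies of that family at once, keeping the sizes of the simplices in fixed ratios. Cyclic monotonicity confines the resulting $m$-tuples to a set which does not depend on $h$ or $r$, and the components of this set carry degrees of their own.

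Theorem 1 shows that $M\in\mathcal U_n$ if one of these degrees is defined and nonzero. For $m=1$ it reduces to the degree criterion, so it contains the theorem of [11]. Theorem 2 gives a sufficient condition on the entries of $M$. In Section 3 we deduce that any square matrix can be bordered by seven rows and columns so as to lie in the interior of $\mathcal U_n$. Section 4 gives explicit matrices to which the degree criterion does not apply. We do not know whether our condition is necessary for a matrix to lie in the interior of $\mathcal U_n$.

## 2. The main results

Throughout, $e$ is the vector of ones and $e_1,\dots,e_n$ are the unit vectors. Fix $d>0$, put $\Delta=\{u\ge0:\langle d,u\rangle=1\}$, and let $\Pi$ be the nearest point map onto $\Delta$. Call $u\in\Delta$ *stationary* if $\langle v-u,Mu\rangle\ge0$ for all $v\in\Delta$, or equivalently if $u=\Pi(u-Mu)$. Let

$$\Sigma=\{u\in\Delta: u\text{ is stationary and }\langle u,Mu\rangle\le0\}.$$

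This is the set of solutions of (1.3) in $\Delta$. It is empty exactly when (1.3) has no solution, and $M$ is $R_0$ exactly when $\langle u,Mu\rangle<0$ throughout $\Sigma$.

We use the fixed point index [2, 5]. If $G$ is a continuous self-map of a polytope, every compact, relatively open subset $S$ of its fixed point set has an integer index $\operatorname{ind}(G,S)$, with these properties.

1. The index is additive over disjoint unions and multiplicative over products. The fixed point of a constant map has index one.
2. If $G$ maps a neighbourhood of $S$ into a face, the index may be computed in that face. At a fixed point in the relative interior of the polytope, near which $G$ is affine, it is $\operatorname{sgn}\det(I-G')$, provided this is nonzero.
3. Let $G_\theta$, $a\le\theta\le b$, be a homotopy, and let $S$ be a compact, relatively open subset of $\{(\theta,x):G_\theta(x)=x\}$, with slices $S_\theta$. Then $\operatorname{ind}(G_\theta,S_\theta)$ does not depend on $\theta$.

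Choose an integer $m\ge1$ and positive weights $\alpha=(\alpha_1,\dots,\alpha_m)$. Let $Z=Z(M,\alpha)$ be the compact set of all $\mathbf u=(u^1,\dots,u^m)\in\Delta^m$ such that

$$\sum_{j=1}^m\alpha_j\langle u^{\pi(j)}-u^j,Mu^j\rangle\ge0\quad\text{for every permutation }\pi\text{ of }\{1,\dots,m\}. \tag{2.1}$$

It contains all tuples of stationary points, and also the diagonal $\{(u,\dots,u):u\in\Delta\}$.

A *piece* is a subset $\Gamma$ of $Z$ which is both open and closed in $Z$. Since the diagonal is connected, a piece either contains it or misses it. We put $\delta(\Gamma)=1$ in the first case and $\delta(\Gamma)=0$ in the second. A piece is *admissible* if

$$\langle u^j,Mu^j\rangle<0\quad\text{for all }\mathbf u\in\Gamma\cap\Sigma^m\text{ and all }j.$$

Every piece is admissible when $M$ is $R_0$, but other matrices may have admissible pieces too. For admissible $\Gamma$, the set $\Gamma\cap\Sigma^m$ is compact and relatively open in the fixed point set of

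$$P(\mathbf u)=\big(\Pi(u^j-Mu^j)\big)_{j=1}^m.$$

We may therefore define the *degree of order $m$*

$$\deg(M,\alpha,\Gamma)=\delta(\Gamma)-\operatorname{ind}(P,\Gamma\cap\Sigma^m). \tag{2.2}$$

It involves neither $h$ nor $r$.

For a finite convex function $g$, let $\Pi_g(w)$ be the minimiser of $g(v)+\frac12\|v-w\|^2$ over $v\in\Delta$. This is Moreau's proximal map [9]. The minimiser is unique and $\Delta$ is compact, so it depends continuously on $w$ and on $g|_\Delta$ in the uniform norm. Comparing optimality conditions shows that

$$u=\Pi_g(u-b)\iff u\text{ minimises }g(v)+\langle v,b\rangle\text{ over }v\in\Delta. \tag{2.3}$$

**Lemma 1.** *Let $g$ be finite and convex, let $\theta>0$, and define $G:\Delta^m\to\Delta^m$ by*

$$G(\mathbf u)=\big(\Pi_g(u^j-\theta\alpha_jMu^j)\big)_{j=1}^m.$$

*All fixed points of $G$ lie in $Z$, and those in a given piece $\Gamma$ have total index $\delta(\Gamma)$.*

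**Proof.** At a fixed point, (2.3) gives

$$g(u^{\pi(j)})-g(u^j)+\theta\alpha_j\langle u^{\pi(j)}-u^j,Mu^j\rangle\ge0.$$

On summing over $j$, the values of $g$ cancel and we obtain (2.1).

Now fix $z\in\Delta$, and choose $L$ larger than $\|u-\theta\alpha_jMu-z\|$ for all $u\in\Delta$ and all $j$. Deform $g$ linearly into $g_1(v)=L\|v-z\|$. The fixed points stay in $Z$ throughout, so property 3 applies to those in $\Gamma$. Since $\Pi_{g_1}(w)=z$ whenever $\|w-z\|\le L$, the final map is constant with value $(z,\dots,z)$. Its index on $\Gamma$ is $\delta(\Gamma)$. ∎

**Theorem 1.** *Suppose that, for some $d>0$, some $m\ge1$ and some positive weights $\alpha$, there is an admissible piece $\Gamma$ with $\deg(M,\alpha,\Gamma)\ne0$. Then (1.1) has a solution for every finite, convex, positively homogeneous $h$ and every $r\in\mathbb R^n$.*

**Proof.** Absorbing $\langle r,\cdot\rangle$ into $h$, we may take $r=0$. Assume that (1.1) has no solution.

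Let $t\ge0$, and suppose that $u$ minimises $h(v)+t\langle v,Mu\rangle$ over $v\in\Delta$, with minimum value $\lambda$. Then some $y\in\partial h(u)$ satisfies $\langle v-u,tMu+y\rangle\ge0$ for all $v\in\Delta$. By (1.2), $\langle u,tMu+y\rangle=\lambda$. Taking $v=e_i/d_i$ for each $i$, we get

$$tMu+y\ge\lambda d,\qquad \langle u,tMu+y\rangle=\lambda. \tag{2.4}$$

This has two consequences.

(i) The number $c=\min_\Delta h$ is negative. Otherwise (2.4) with $t=0$ gives a nonnegative $y\in C=\partial h(0)$, and $x=0$ solves (1.1).

(ii) If $t>0$, then $\lambda\ne0$. Otherwise $x=tu$ solves (1.1), because $\partial h(tu)=\partial h(u)$.

For $0<\theta\le1$, let $G_\theta$ be the map of Lemma 1 with $g=(1-\theta)h$, and put

$$\lambda_j(\theta,\mathbf u)=(1-\theta)h(u^j)+\theta\alpha_j\langle u^j,Mu^j\rangle.$$

At a fixed point of $G_\theta$, (2.3) shows that

$$\lambda_j(\theta,\mathbf u)=\min_{v\in\Delta}\big\{(1-\theta)h(v)+\theta\alpha_j\langle v,Mu^j\rangle\big\}\le(1-\theta)c+\theta\alpha_j\max_{v,w\in\Delta}\langle v,Mw\rangle.$$

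By (i), we can choose $\theta_0\in(0,1)$ so that all $\lambda_j$ are negative at all fixed points of $G_{\theta_0}$. Consider the compact set

$$S=\{(\theta,\mathbf u):\theta_0\le\theta\le1,\ G_\theta(\mathbf u)=\mathbf u,\ \mathbf u\in\Gamma,\ \lambda_j(\theta,\mathbf u)\le0\text{ for all }j\}.$$

Its slice at $\theta_0$ consists of all the fixed points of $G_{\theta_0}$ in $\Gamma$. Its slice at $1$ is $\Gamma\cap\Sigma^m$.

No $\lambda_j$ vanishes on $S$. For $\theta<1$ this follows from (ii) with $t=\theta\alpha_j/(1-\theta)$, and for $\theta=1$ it is the admissibility of $\Gamma$. Moreover, all fixed points lie in $Z$, and $\Gamma$ is open in $Z$. Hence $S$ is relatively open in the fixed point set of the homotopy. Property 3 and Lemma 1 give

$$\operatorname{ind}(G_1,\Gamma\cap\Sigma^m)=\operatorname{ind}(G_{\theta_0},S_{\theta_0})=\delta(\Gamma).$$

Finally, moving each weight in $G_1$ linearly to $1$ deforms $G_1$ into $P$ without changing its fixed points. Thus $\deg(M,\alpha,\Gamma)=0$, contrary to the hypothesis. ∎

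**Corollary 1.** *A matrix satisfying the hypothesis of Theorem 1 is an interior point of $\mathcal U_n$.*

**Proof.** Let $\Gamma$ be any admissible piece. Choose $U$ open in $\Delta^m$ with $Z\cap U=Z\cap\overline U=\Gamma$. By compactness, if $M'$ is close enough to $M$, then $Z(M',\alpha)$ misses the boundary of $U$, and $\Gamma'=Z(M',\alpha)\cap U$ is an admissible piece for $M'$. Clearly $\delta(\Gamma')=\delta(\Gamma)$. Property 3, applied along the segment from $M$ to $M'$, gives $\deg(M',\alpha,\Gamma')=\deg(M,\alpha,\Gamma)$. ∎

The next lemma is the usual index computation, adapted to the simplex. Let $u\in\Sigma$ have support $J$, and put $t=-\langle u,Mu\rangle$. Call $u$ *nondegenerate* if $t>0$, the principal submatrix $M_{JJ}$ is nonsingular, and $(Mu+td)_i>0$ for all $i\notin J$.

**Lemma 2.** *A nondegenerate $u\in\Sigma$ is an isolated fixed point of $v\mapsto\Pi(v-Mv)$, with index $-\operatorname{sgn}\det M_{JJ}$.*

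**Proof.** We have $\Pi(w)=\max\{w-sd,0\}$, where the scalar $s$ depends continuously on $w$. At $w=u-Mu$ we have $s=t$, and $w-sd$ is positive on $J$ and negative off $J$. So the map sends a neighbourhood of $u$ into the face with support $J$.

On that face, near $u$, it is $v\mapsto v-QM_{JJ}v$, where $Q$ projects $\mathbb R^J$ orthogonally onto $d_J^\perp$. By the cofactor formula, the determinant of $QM_{JJ}$ on $d_J^\perp$ is

$$\det M_{JJ}\cdot\langle d_J,M_{JJ}^{-1}d_J\rangle/\|d_J\|^2.$$

Since $M_{JJ}u_J=-td_J$, the inner product equals $-1/t$. Now apply property 2. ∎

In particular, when all points of $\Sigma$ are nondegenerate, the index in (2.2) is a finite sum of products of signs of principal minors.

**Corollary 2.** *For an $R_0$-matrix $M$, the degree of order one of the piece $Z=\Delta$ is $\deg M$. Hence Theorem 1 applies to every $R_0$-matrix of nonzero degree, and in particular to every regular matrix.*

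**Proof.** Both degrees are locally constant on the open set of $R_0$-matrices; for ours, see the proof of Corollary 1. After a small perturbation, we may thus assume that all points of $\Sigma$ are nondegenerate. The solutions of $\min\{x,Mx+d\}=0$ are then $0$ and the points $u/t$ with $u\in\Sigma$. Counting them with their signs [1, Chapter 6] gives

$$\deg M=1+\sum_{u\in\Sigma}\operatorname{sgn}\det M_{JJ}, \tag{2.5}$$

where $J$ is the support of $u$. By Lemma 2, this agrees with (2.2). For a regular matrix, $\Sigma$ is empty and (2.2) equals $1$. ∎

We next give a condition under which $Z$ has a piece away from the diagonal. Let $2\le m\le n$, and read the subscripts $j\pm1$ cyclically in $\{1,\dots,m\}$. For $1\le j\le m$ and $1\le l\le n$, put

$$\gamma_{jl}(M)=\alpha_j(M_{jl}+M_{lj}-M_{j-1,l})-\alpha_{j+1}M_{l,j+1}.$$

Also put

$$\gamma=\min_{j,\ l\ne j}\big(\gamma_{jl}(M)-\gamma_{jj}(M)\big),\qquad p=\sum_{j=1}^m\alpha_j(M_{j-1,j}-M_{jj}),\qquad \mu=\max_j\alpha_j\cdot\max_{k,l}|M_{kl}|.$$

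**Theorem 2.** *Suppose that, for some $\tau\in(0,1)$,*

*(a) $M_{jj}<0$ for $j\le m$;*

*(b) $(1-\tau)M_{lj}+\tau M_{lk}>0$ for all $j\le m$, all $l\ne j$ and all $k$;*

*(c) $p-\gamma\tau+4\mu\tau^2<0$.*

*Then, with $d=e$, there is an admissible piece of degree $-1$. Consequently $M$ lies in the interior of $\mathcal U_n$.*

**Proof.** For $\mathbf u\in\Delta^m$, put

$$w^j=u^j-e_j=\sum_{l\ne j}u^j_l(e_l-e_j),\qquad \sigma(\mathbf u)=\sum_j(1-u^j_j).$$

Then $\sum_j\|w^j\|_1=2\sigma(\mathbf u)$. For the permutation $\pi(j)=j-1$, the left side of (2.1) expands as

$$p-\sum_j\sum_{l\ne j}\big(\gamma_{jl}(M)-\gamma_{jj}(M)\big)u^j_l+\sum_j\alpha_j\langle w^{j-1}-w^j,Mw^j\rangle.$$

The last sum is at most $\mu\big(\sum_j\|w^j\|_1\big)^2$. So the whole expression is at most $p-\gamma\sigma+4\mu\sigma^2$. By (c), no point of $Z$ has $\sigma=\tau$, and hence

$$\Gamma=\{\mathbf u\in Z:\sigma(\mathbf u)<\tau\}$$

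is a piece. On the diagonal we have $\sigma\ge m-1>\tau$, so $\delta(\Gamma)=0$.

Let $\mathbf u\in\Gamma\cap\Sigma^m$. Each $u^j$ has the form $(1-\tau)e_j+\tau v$ with $v\in\Delta$, so (b) gives $(Mu^j)_l>0$ for $l\ne j$. By (1.3), $Mu^j$ is nonpositive on the support of $u^j$. It follows that $u^j=e_j$.

Conversely, (a) and the case $k=j$ of (b) show that $e_j$ is a nondegenerate point of $\Sigma$. Its index is one by Lemma 2. Thus $\Gamma\cap\Sigma^m$ is the single point $(e_1,\dots,e_m)$, whose index is one by property 1. The piece $\Gamma$ is admissible and has degree $-1$, and Corollary 1 completes the proof. ∎

## 3. An application

We now show that Theorem 2 can hold with no restriction at all on a principal submatrix of order $n-7$. Take $m=7$ and

$$\alpha=(1200,\,600,\,6,\,3,\,180,\,60,\,20).$$

The ratios $\alpha_{j+1}/\alpha_j$ are $\frac12,\frac1{100},\frac12,60,\frac13,\frac13,60$. The choice of a cyclic sequence with two peaks was suggested by the backtracking which occurs in the mountain-climbing problem [13]. Let

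$$B=\begin{bmatrix}
0&0&1600&3100&50&144&3&6\\
17&0&0&3150&0&270&1296&8\\
0&2000&0&0&0&2400&2940&1\\
0&0&3200&0&0&0&0&2\\
0&92&4100&2&0&0&0&3\\
0&270&2900&3000&1&0&0&4\\
0&0&0&3090&2&3&0&5\\
0&0&100&0&0&0&0&0
\end{bmatrix}.$$

For $j\le7$ we have $B_{jj}=B_{j-1,j}=0$, where $B_{0,1}$ means $B_{7,1}$. The numbers

$$\gamma_{jl}(B)/\alpha_j=B_{jl}+B_{lj}-B_{j-1,l}-(\alpha_{j+1}/\alpha_j)B_{l,j+1}\qquad(j\le7,\ l\le8)$$

form the array

$$\begin{bmatrix}
0&17&600&10&2&6&3&1\\
1&0&400&18&1&367&1293&1\\
33&425&0&50&4099&3530&99&93\\
100&1150&3200&0&2&540&30&1\\
2&2&100&2&0&1&1&1\\
143&16&220&2998&1&0&3&1\\
3&6&40&90&1&3&0&1
\end{bmatrix}.$$

For $n\ge8$, define the $n\times n$ matrix $A$ by $A_{kl}=B_{\min(k,8),\min(l,8)}$. Then $A\ge0$, and $A_{kl}=0$ for $k,l\ge8$. Since every $\alpha_j$ is at least $3$, the array shows that

$$\gamma_{jj}(A)=0,\qquad \gamma_{jl}(A)\ge3\quad(l\ne j). \tag{3.1}$$

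**Theorem 3.** *Let $n\ge8$, and let $N$ be any $n\times n$ matrix with $N_{jj}<0<N_{lj}$ for all $j\le7$ and $l\ne j$. For all sufficiently large $\rho$, the matrix $M=\rho A+N$ satisfies the hypotheses of Theorem 2, and so lies in the interior of $\mathcal U_n$. If all entries of $N$ lie in $[-4,4]$, and $N_{lj}\ge1$ for $j\le7$ and $l\ne j$, then $\rho=10^{14}$ suffices.*

**Proof.** Put $\nu=\max|N_{kl}|$ and $\tau=\rho^{-1/2}$, where $\rho>1$. Condition (a) holds because $A$ has zero diagonal. Since $A\ge0$, the left side of (b) is at least $(1-\tau)N_{lj}-\tau\nu$, which is positive for large $\rho$.

The matrix $A$ contributes nothing to $p$. Also $\sum_j\alpha_j=2069$, and $|\gamma_{jl}(N)|\le4800\nu$. Together with (3.1), these facts give

$$p\le4138\nu,\qquad \gamma\ge3\rho-9600\nu,\qquad \mu\le1200(4100\rho+\nu).$$

The left side of (c) is therefore at most

$$4138\nu-3\rho^{1/2}+9600\nu\rho^{-1/2}+4800(4100+\nu/\rho),$$

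which is negative for large $\rho$. When $\nu\le4$ and $\rho=10^{14}$, it is less than $2\cdot10^7-3\cdot10^7$, and the lower bound for (b) is positive if $N_{lj}\ge1$. ∎

The last $n-7$ rows and columns of $M$ meet in the corresponding block of $N$, which is arbitrary. Thus every square matrix is a principal submatrix of an interior point of $\mathcal U_n$, where $n$ exceeds its order by seven.

## 4. Numerical examples

In both examples $d=e$ and $M=10^{14}A+N$, and Theorem 3 places $M$ in the interior of $\mathcal U_n$. We do not claim that the orders $8$ and $13$ are the least possible.

**Example 1.** Let $n\ge8$. Take $N_{jj}=-3$ for $j\le7$, $N_{jj}=0$ for $j\ge8$, and all other entries equal to $4$. Then $Me_8\ge0$ and $\langle e_8,Me_8\rangle=0$. So $M$ is not an $R_0$-matrix, and its usual degree is undefined.

**Example 2.** Let $n\ge13$. Since $\binom{n-7}{2}\ge n-1$, there is a graph on $\{8,\dots,n\}$ with exactly $n-1$ edges. Take $N_{jj}=-3$ for all $j$, $N_{kl}=2$ when $\{k,l\}$ is an edge, and $N_{kl}=4$ otherwise.

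We determine $\Sigma$. Let $u\in\Sigma$ have support $J$, and let $u_i$ be its smallest positive coordinate. By (1.3), $(Mu)_i\le0$.

- If $|J|\ge3$, then $(Mu)_i\ge-3u_i+2(1-u_i)\ge\frac13$, which is impossible.
- If $J$ is a pair which is not an edge, then $(Mu)_i\ge-3u_i+4(1-u_i)\ge\frac12$, which is also impossible.
- If $J$ is a singleton, we obtain a unit vector, with $t=3$ and $\det M_{JJ}=-3$.
- If $J$ is an edge $\{k,l\}$, we obtain $\frac12(e_k+e_l)$, with $t=\frac12$ and $\det M_{JJ}=5$.

All the points in the last two cases belong to $\Sigma$ and are nondegenerate, because the off-diagonal entries of $M$ are positive. Hence $M$ is $R_0$, and (2.5) gives

$$\deg M=1-n+(n-1)=0.$$

The degree is locally constant. So for each $n\ge13$, the class $\mathcal U_n$ contains a nonempty open set of $R_0$-matrices of degree zero.

In both examples, $(d_1/3)e_1$ is a nonzero solution of $\min\{x,Mx+d\}=0$ for every $d>0$. These matrices are therefore not regular, copositive or of García type.

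**Remark.** Example 2 cannot be obtained from any theorem which uses only the boundedness and semicontinuity of $\partial h$. This is a standard consequence of Hopf's extension theorem, as we now check.

Let $M$ be as in Example 2, and put $V(x)=\min\{x,Mx\}$. Choose $0<\eta<\kappa$ such that $\|V(x)\|_\infty\ge\kappa\|x\|_1$ for all $x$. All zeros of $V-\eta e$ lie in the interior of $T=\{x\ge0:\langle e,x\rangle\le1\}$, and their total degree is zero. By Hopf's theorem, the restriction of $V-\eta e$ to $\partial T$ extends to a continuous map $W$ on $T$ without zeros. For $x\ge0$ with $\langle e,x\rangle\ge1$, put

$$W(x)=s\,(V(x)-\eta e)+(1-s)Mx,\qquad s=\max\{2-\langle e,x\rangle,0\}.$$

Then $W(x)-Mx$ is continuous on the orthant and has compact support. However, $\min\{x,W(x)\}$ never vanishes. In the interior of $T$ we have $x>0$ and $W(x)\ne0$. At points of $T$ with $x_i=0$ we have $W_i(x)\le-\eta$. Where $\langle e,x\rangle\ge1$, the vector $\min\{x,W(x)\}$ is within $\eta$ of $V(x)$ in the maximum norm, while $\|V(x)\|_\infty\ge\kappa$.
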